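# Tensor-Train ranks of integral operators and their inverses in semialgebraic geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Quantized Tensor Train (QTT) rank bounds for integral operators and their inverses on domains that may have curved edges, corners, cusps and near contacts.

Every semialgebraic volume or hypersurface of dimension $m$ in the unit ball has a parametrization by boundedly many cubes with the following property. Let $A=I+K$ be invertible, where $K$ has an analytic, non-oscillatory, weakly singular kernel and prescribed semialgebraic coefficients, and let $\kappa=2+\|A^{-1}\|$. For every number $N$ of unknowns, the Galerkin matrices of $A$ and $A^{-1}$ have QTT approximations with spectral error $\varepsilon$ and rank $O(\log^{4m}(\kappa/\varepsilon))$. The constants depend on the dimension, the kernel bounds, and the number and degrees of the defining polynomials, but not on their coefficients. Given the parametrization, the compressed inverse is computed in $O(\log N)+\operatorname{polylog}(\kappa/\varepsilon)$ exact arithmetic operations.

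We obtain similar rank bounds for the regularized Laplace single-layer equation on every semialgebraic surface, for Dirichlet Green's operators on every semialgebraic domain, and for the double-layer equation on smooth semialgebraic bodies at distance $\delta$. In the last case the dependence on $1/\delta$ is polylogarithmic. The parametrization matters: for two plates with affine charts, the double-layer matrix can require rank at least $c/\delta$.

## 1. Introduction

This paper concerns the compression and inversion of equations

$$
A\sigma(x):=\lambda\sigma(x)+\int_\Omega K(x,y)\,\sigma(y)\,d\Omega_y=f(x),\qquad x\in\Omega, \tag{IE}
$$

where $\Omega\subset\mathbb R^D$ is a volume or a boundary and $K$ is singular at $x=y$. After discretization, $A$ becomes a dense $N\times N$ matrix.

Corona, Rahimian and Zorin [7] proposed storing this matrix and its inverse in the QTT format. In three dimensions they stored inverses with millions of unknowns in tens of megabytes or less, at a setup cost growing like $\log N$. Their rank bound covers the forward matrix on a uniformly sampled box. Three points were left to conjecture or experiment: that the ranks stay small on curved boundaries, that the inverse is compressible, and that compression survives when surfaces nearly touch.

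The QTT format requires one small basis for all matrix blocks at a given level. On a box, translations supply this basis. A curved domain has no such symmetry, and smoothness of each individual chart does not give a uniform substitute (Section 6).

We replace translations by *slides*, which are piecewise linear reparametrizations of each coordinate axis of the reference cube. We construct charts for which a slide, applied to all charts at once, is induced by a single Lipschitz deformation of $\mathbb R^D$. This remains true for complex slides. As a consequence, the entries of $A$ and of $A^{-1}$ depend holomorphically on the positions of the source and target boxes, and this gives the common basis.

### 1.1. Contributions and outline

Section 3 constructs these charts, called a *sliding atlas*, for every semialgebraic volume or hypersurface in the unit ball (Theorem 3.3). Sections 4 and 5 prove the following for such an atlas.

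- **Uniformity in the geometry.** The constants depend only on $D$, on the kernel bounds, and on the number and degrees of the polynomials that describe the data.
- **Bounded ranks.** For the weakly singular kernels of Definition 2.1, the ranks are $O(\log^{4m}(1/\varepsilon))$ for all $N$ (Theorem 4.6). Samples of more singular kernels have ranks polylogarithmic in $N/\varepsilon$ (Corollary 4.2).
- **Compressible inverses.** For second-kind equations with these weakly singular kernels, $\|A^{-1}\|$ enters the ranks of the inverse only through its logarithm (Theorem 5.2).
- **Laplace problems.** We bound the ranks of the inverse of the regularized single-layer operator and of the Dirichlet Green's operator, with no regularity assumption on the semialgebraic set (Theorems 5.3 and 5.4). Theorem 5.5 treats the double-layer equation on nonsmooth surfaces when its inverse is bounded by a constant, and on smooth, nearly touching bodies whenever it is invertible.
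- **Logarithmic cost.** In the settings of Theorems 5.2 and 5.3, and given the atlas, a truncated Newton–Schulz iteration computes the inverse in $O(\log N)+\operatorname{polylog}(\kappa/\varepsilon)$ exact operations (Theorem 5.6).

Section 6 shows that charts chosen separately for each surface can be exponentially worse.

### 1.2. Scope and limitations

The bounds concern the atlas constructed here, not the spherical harmonic discretization of [7]. The atlas does not depend on $N$ or $\varepsilon$, and we do not analyze the cost of constructing it. Our constants are not explicit and depend on the number of bodies, so the many-body limit is not covered. The exponents are not optimized.

The bounds for the Galerkin matrix of $A^{-1}$ hold on every grid. Those for the inverse of the Galerkin matrix require a grid fine enough for the target accuracy.

### 1.3. Related work

#### 1.3.1. Ranks of inverses

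Small tensor ranks need not survive inversion [22]. Explicit QTT inverses are known for the one-dimensional Laplacian [15] and for band circulant matrices [25], and multilevel preconditioners on boxes have QTT representations [2]. On general domains, the inverses of finite and boundary element matrices have $\mathcal H$-matrix approximations [3, 11], whose storage is at least linear in $N$. We know of no earlier QTT rank bound for inverses of integral operators on general curved geometries.

The passage from piecewise polynomials to low QTT ranks is standard [12, 16, 18, 19]. In [16, 19] it is applied to individual functions with weighted analytic regularity, of the kind established for polygons and polyhedra in [8]. Here it is applied to entire operators.

#### 1.3.2. Lipschitz geometry

Our main external tool is Valette's theorem on regular systems of hypersurfaces [23, 24]. The method of lifting Lipschitz deformations between ordered graphs also comes from his work. Sliding atlases are related to the Lipschitz stratifications of Mostowski and Parusiński [21], and to the complex cells of Binyamini and Novikov [4], which continue Yomdin's work on analytic parametrization. We need holomorphic continuation within each chart together with Lipschitz control between different charts.

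#### 1.3.3. Complex deformation

Analytic continuation of an operator under changes of variables originates in spectral theory [1, 14]. Holomorphic dependence on the domain is also known for elliptic problems [6] and for boundary integral operators [10]. Our slides keep the domain fixed and move the grid along it. Truncated Newton–Schulz iterations are studied in [13].

## 2. Background: semialgebraic domains and the QTT decomposition

### 2.1. Nomenclature

We fix integers $D\ge2$ and $\beta\ge2$. The positive constants $C,c,\theta$, and those implied by $O(\cdot)$, depend only on $D$ and $\beta$. The constant $\theta<1$ will be decreased finitely many times. Throughout, $0<\varepsilon\le1/2$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, and $\partial\Psi$ for the Jacobian matrix of a map $\Psi$. Matrices are set in sans-serif type.

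### 2.2. Domains and kernels

A semialgebraic set has *complexity at most $\beta$* if it is a Boolean combination of at most $\beta$ sign conditions on real polynomials of degree at most $\beta$. The coefficients are unrestricted. The complexity of a function is that of its graph. *Bounded complexity* means complexity at most $C$, and *boundedly many* means at most $C$. By quantifier elimination [5], first-order constructions of bounded length preserve bounded complexity.

The domain $\Omega$ is always a semialgebraic subset of the unit ball of $\mathbb R^D$, of complexity at most $\beta$ and dimension $m\in\{D-1,D\}$. It carries $m$-dimensional Hausdorff measure.

**Definition 2.1.** A kernel is *admissible* if

$$
K(x,y)=\sum_{l=1}^{\beta}b_l(x)\,k_l(x-y)\,c_l(y), \tag{2.1}
$$

where $b_l,c_l:\Omega\to[-1,1]$ are semialgebraic of complexity at most $\beta$, and each $k_l$ is holomorphic on

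$$
\Sigma=\{z\in\mathbb C^D:\ \beta|\operatorname{Im}z|<|\operatorname{Re}z|<4\}
$$

with $|k_l(z)|\le\beta|z|^{1/\beta-m}$.

For suitable $\beta$, this includes the Laplace kernel and the Helmholtz kernel of bounded wavenumber, on volumes and surfaces in $\mathbb R^3$. The coefficients may be discontinuous. We also write $K$ for the integral operator.

### 2.3. Discretization and tensorization

An *atlas* is a family of analytic embeddings $\gamma_1,\dots,\gamma_P:(0,1)^m\to\Omega$ whose images are disjoint and cover $\Omega$ up to a null set. Let $w_a$ be the volume element of $\gamma_a$. We identify $L^2(\Omega)$ with $L^2((0,1)^m)^P$ by the unitary map $\sigma\mapsto(\sqrt{w_a}\,\sigma\circ\gamma_a)_a$.

For $d\ge1$, divide each cube into boxes of side $2^{-d}$, so that there are $N=P2^{md}$ boxes. Let $e_i$ be their normalized indicators in $L^2((0,1)^m)^P$, and let $\Pi_d$ be the orthogonal projection onto their span. The Galerkin matrix of an operator $T$ is

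$$
[T]_d(i,j)=\langle Te_j,e_i\rangle .
$$

**Definition 2.2.** View an $N\times N$ matrix as a tensor with $md+1$ modes. The first mode is the pair of chart indices. The others are the pairs of corresponding binary digits of the row and column boxes, from coarse to fine in Morton order. The *QTT rank* is the largest rank of an unfolding of this tensor between consecutive modes. We write $\operatorname{rank}_\varepsilon\mathsf T$ for the least QTT rank of a matrix $\tilde{\mathsf T}$ with $\|\mathsf T-\tilde{\mathsf T}\|\le\varepsilon$.

We use the following facts from [20]. A matrix of QTT rank $r$ is stored in $O(P^2r+dr^2)$ numbers. The rank is subadditive, and it is submultiplicative under entrywise and matrix products. These operations, and rounding to rank $r$, have cost polynomial in $P$, $d$ and the ranks. The Frobenius error of rounding is at most $\sqrt{md}$ times the best possible.

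## 3. Parametrization of complex geometries

Given positive integers $n_k$, the hyperplanes $s_k=0,1,\dots,n_k$ cut the parameter space into open *cells*. The unit cube is one of them. For $s$ in a cell, put

$$
\rho_k(s)=\operatorname{dist}(s_k,\{0,\dots,n_k\}),\qquad
\Delta(s)=\{z:\ |z_k-s_k|<\theta\rho_k(s)\text{ for all }k\},
$$

where $z$ is complex.

**Definition 3.1.** A real function $g$ on a cell is *regular* if, for each $s$ in the cell, it continues holomorphically to $\Delta(s)$ with $|g(z)|\le C|g(s)|$.

The Schwarz lemma then gives

$$
|g(z)-g(s)|\le C|g(s)|\max_k\frac{|z_k-s_k|}{\rho_k(s)}. \tag{3.1}
$$

Thus a regular function vanishes identically or nowhere. Products of regular functions are regular. After decreasing $\theta$, so are square roots of positive ones.

A *slide* is a map $\phi(s)=(\phi_k(s_k))_k$ whose components $\phi_k:\mathbb R\to\mathbb C$ are continuous, piecewise linear and $1$-periodic, with $\phi_k(0)=0$. We set $\|\phi\|=\max_k\operatorname{Lip}\phi_k$. If $\|\phi\|<\theta$, then $s+\phi(s)\in\Delta(s)$.

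A function of $\phi$ is *holomorphic* if it is holomorphic on every finite-dimensional section of the ball $\|\phi\|<\theta$. Such a function is determined by its values at real slides.

**Definition 3.2.** An atlas is a *sliding atlas* for functions $g_l$ on $\Omega$ if $P\le C$, each $\gamma_a$ is $C$-Lipschitz, and the following hold.

1. The components of $\gamma_a$, the volume element $w_a$, and the functions $g_l\circ\gamma_a$ are regular.
2. For $\|\phi\|<\theta$ there is a map $F_\phi:\mathbb R^D\to\mathbb C^D$, pointwise holomorphic in $\phi$ and real for real $\phi$, such that

$$
F_\phi(\gamma_a(s))=\gamma_a(s+\phi(s))\ \text{ for all }a,s,\qquad
\operatorname{Lip}(F_\phi-\mathrm{id})\le C\|\phi\|. \tag{3.2}
$$

**Theorem 3.3.** *Given $\Omega$ and boundedly many semialgebraic functions of bounded complexity on it, there is a sliding atlas for these functions.*

The rest of this section proves the theorem.

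### 3.1. Straightening a singular set

**Theorem 3.4 (Valette [23, 24]).** *Let $Z\subset\mathbb R^D$ be semialgebraic, of bounded complexity, with empty interior. There are $1\le n\le C$, unit vectors $\lambda_0,\dots,\lambda_{n-1}$, and semialgebraic hypersurfaces $H_0,\dots,H_n$ of bounded complexity covering $Z$, such that:*

1. *$H_j$ and $H_{j+1}$ are the graphs, in the direction $\lambda_j$, of $C$-Lipschitz functions $\xi_j\le\xi_j'$ defined on all of $\lambda_j^\perp$;*
2. *for $0<j<n$, the region below $H_j$ is the same for the directions $\lambda_{j-1}$ and $\lambda_j$.*

This is the existence theorem for regular systems of hypersurfaces. It is proved in [24] for definable families, after a finite partition of the parameter space, with Lipschitz constants independent of the parameter. Sets of bounded complexity belong to finitely many semialgebraic families, which gives the form above.

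Taking $Z=\Omega$ when $m=D-1$, we obtain in all cases

$$
|\Omega\cap B(x,r)|\le Cr^m. \tag{3.3}
$$

Let $\Phi_0:\mathbb R^{D-1}\to H_0$ be the graph parametrization. Define $\Phi_{j+1}=\Phi_j+\ell_j\lambda_j$, where $\ell_j(p)\ge0$ is chosen so that $\Phi_{j+1}(p)\in H_{j+1}$. Each $\ell_j$ is $C$-Lipschitz, and each $\Phi_j$ is $C$-bi-Lipschitz onto $H_j$. Put $y_j=\ell_0+\dots+\ell_{j-1}$ and

$$
\Xi(p,y)=\Phi_j(p)+(y-y_j(p))\lambda_j\qquad\text{for }y_j(p)\le y\le y_{j+1}(p).
$$

The first of these formulas is also used for $y<0$, and the last for $y>y_n(p)$.

Each formula defines a $C$-bi-Lipschitz map. The closed regions below the $H_j$ are nested, and $\Xi$ maps the slabs $y_j<y\le y_{j+1}$ bijectively onto their successive differences. Hence $\Xi$ is a bijection of $\mathbb R^D$. Cutting a segment into finitely many pieces shows that both $\Xi$ and $\Xi^{-1}$ are $C$-Lipschitz. The set $\Xi^{-1}(Z)$ lies on the graphs of the $y_j$.

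### 3.2. A cell decomposition that admits slides

We need two algebraic lemmas, which are proved in Appendix A.

**Lemma 3.5.** *Let $g:\mathbb R^D\to\mathbb R$ be semialgebraic of bounded complexity. There are boundedly many nonzero real polynomials $Q$ of bounded degree with the following property. If a map $\Psi$ from a cell to $\mathbb R^D$ continues holomorphically to each $\Delta(s)$, and every $Q\circ\Psi$ is regular and nonzero, then $g\circ\Psi$ is regular.*

**Lemma 3.6.** *Let $Q$ be a nonzero real polynomial of bounded degree. There is a nonempty semialgebraic set $Z\subset\mathbb R^D$, of bounded complexity and with empty interior, such that $Q(z)\ne0$ whenever $x\in\mathbb R^D$, $z\in\mathbb C^D$ and $|z-x|<c\operatorname{dist}(x,Z)$.*

The second lemma controls all directions at once. This allows us to choose $Z$ before the directions $\lambda_j$ are known.

**Proposition 3.7.** *Let $g_l$ be boundedly many semialgebraic functions of bounded complexity on $\mathbb R^D$. There are integers $n_k\le C$, a continuous proper semialgebraic surjection $\Psi:\mathbb R^D\to\mathbb R^D$, and a collection of cells, called full, with these properties.*

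- *(a) $\Psi$ maps the full cells diffeomorphically onto disjoint open sets whose union $U$ is dense. A full cell whose image has finite diameter $R$ is a unit cube, and $|\partial\Psi|\le CR$ on it.*
- *(b) On each full cell, the components of $\Psi$, the determinant $\det\partial\Psi$, and all $g_l\circ\Psi$ are regular.*
- *(c) If $s$ lies in a full cell, $z\in\Delta(s)$, and $\Lambda$ is a complex diagonal matrix, then $|\partial\Psi(z)\,\Lambda\,\partial\Psi(s)^{-1}|\le C|\Lambda|$.*
- *(d) For each real slide with $\|\phi\|<\theta$, there is a continuous map $F_\phi$ such that $F_\phi\circ\Psi=\Psi\circ(\mathrm{id}+\phi)$ on all of $\mathbb R^D$.*

*Proof.* We use induction on the dimension, starting from the trivial case of $\mathbb R^0$. In dimension one, Theorem 3.4 simply orders a finite set of points.

**Construction.** Collect the polynomials of Lemma 3.5 for all $g_l$, together with the coordinate functions. Let $Z$ be the union of the corresponding sets from Lemma 3.6, and construct $\Xi$ as in Section 3.1. Let $y(p,u)$ be continuous and piecewise linear in $u$, with $y(p,j)=y_j(p)$ and with slope $1$ outside $[0,n]$.

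Let $I$ be a component of $\mathbb R\setminus\{0,\dots,n\}$, and let $j$ be one of its finite endpoints. For $u\in I$,

$$
\Xi(p,y(p,u))=\Phi_j(p)+v\,\ell_I(p)\lambda_I,\qquad v=u-j. \tag{3.4}
$$

Here $\ell_I$ is one of the functions $\ell_0,\dots,\ell_{n-1}$ if $I$ is bounded, and $\ell_I=1$ otherwise. The vector $\lambda_I$ is the corresponding direction. For each collected polynomial $Q$, expand

$$
Q\bigl(\Phi_j(p)+v\ell_I(p)\lambda_I\bigr)=\sum_i q_i(p)v^i.
$$

Apply the induction hypothesis in $\mathbb R^{D-1}$ to all $q_i$, $\ell_I$ and $\det[\partial\Phi_j\mid\lambda_I]$, and to the entries of $\Phi_j$, $\partial\Phi_j$ and $\nabla\ell_I$. Derivatives are set to zero where they do not exist. This gives a map $\Psi'$. For $s=(s',u)$ and $p=\Psi'(s')$, define

$$
\Psi(s)=\Xi(p,y(p,u)).
$$

This is a continuous proper semialgebraic surjection. A cell $\mathcal C'\times I$ is declared full if $\mathcal C'$ is full and $\ell_I\circ\Psi'$ is nonzero on it.

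**Properties (a) and (c).** The full cells are mapped injectively, and $\Xi^{-1}(U)$ is the dense set of all $(p,y)$ with $p\in U'$ and $y\notin\{y_0(p),\dots,y_n(p)\}$. By (3.4), $\Psi$ continues holomorphically to each $\Delta(s)$, and

$$
\partial\Psi=M\begin{pmatrix}\partial\Psi'&0\\0&\ell_I\end{pmatrix},\qquad
M=[\partial\Phi_j\mid\lambda_I]\begin{pmatrix}\mathrm{Id}&0\\ v\nabla\ell_I^{T}&1\end{pmatrix}. \tag{3.5}
$$

The map $(p,t)\mapsto\Phi_j(p)+t\lambda_I$ is $C$-bi-Lipschitz. Moreover $|v\nabla\ell_I|\le C$, because $\nabla\ell_I=0$ when $I$ is unbounded. Thus $|M(s)^{\pm1}|\le C$, and regularity gives $|M(z)|\le C$ on $\Delta(s)$. Property (c) now follows from (3.5), the induction hypothesis, and the regularity of $\ell_I\circ\Psi'$. Formula (3.5) also shows that $\det\partial\Psi$ is regular and nonzero.

Suppose that the image of a full cell has diameter $R<\infty$. By (3.4), $I$ is bounded, $\ell_I\le R$ over $\mathcal C'$, and $\Psi'(\mathcal C')$ has diameter at most $CR$. This completes (a) by induction.

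**Property (b).** Fix $s$ in a full cell, and take $j$ to be the endpoint of $I$ nearest to $u$, so that $|v|=\rho_D(s)$. The vertical distance from $(p,y(p,u))$ to each graph $y_k$ is at least $|v|\ell_I(p)$. These graphs are $C$-Lipschitz, so

$$
\operatorname{dist}(\Psi(s),Z)\ge c|v|\ell_I(p).
$$

By Lemma 3.6, $Q(\Psi(s))\neq0$, and each complex root $r$ of $t\mapsto\sum_iq_i(p)t^i$ satisfies $|v-r|\ge c|v|$. Hence $|v|+|r|\le C|v-r|$. Factoring this polynomial gives

$$
\sum_i|q_i(p)|\,|v|^i\le C|Q(\Psi(s))|.
$$

On $\Delta(s)$, each term $q_iv^i$ grows by at most a bounded factor. Therefore $Q\circ\Psi$ is regular, and Lemma 3.5 gives (b).

**Property (d).** Let $F'_\phi$ be the map obtained in dimension $D-1$. By regularity, $\ell_I(F'_\phi(p))\le C\ell_I(p)$ on $U'$, and by continuity this holds everywhere.

Two points $(s',u)$ and $(t',\tilde u)$ have the same image under $\Psi$ exactly when $\Psi'(s')=\Psi'(t')=:p$ and $\ell_I(p)=0$ for every $I$ that meets the open interval between $u$ and $\tilde u$. The map $\mathrm{id}+\phi_D$ is increasing and fixes the integers, so this condition is preserved by $\mathrm{id}+\phi$. Thus $F_\phi$ is well defined. It is continuous because $\Psi$, being a proper continuous surjection, is a quotient map. ∎

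### 3.3. Proof of Theorem 3.3

**Complex slides.** For a complex slide with $\|\phi\|<\theta$, define $F_\phi(\Psi(s))=\Psi(s+\phi(s))$ on $U$. By (b), $|F_\phi(x)|\le C|x|$. The map is locally Lipschitz on $U$, with derivative almost everywhere equal to

$$
B_\phi=\partial\Psi(s+\phi(s))\,(I+\partial\phi(s))\,\partial\Psi(s)^{-1}.
$$

By (c), $|B_\phi|\le C$.

We must show that the pieces fit together. For real $\phi$, the map $F_\phi$ is continuous by (d). The complement of $U$ is semialgebraic of dimension less than $D$, so almost every line meets it in a finite set. Hence $F_\phi$ is Lipschitz, and for every test function $\psi$,

$$
\int F_\phi\,\nabla\psi^{T}=-\int B_\phi\,\psi .
$$

Both sides are holomorphic in $\phi$, so the identity holds for complex slides too. Consequently $F_\phi$ extends from $U$ to a $C$-Lipschitz map on $\mathbb R^D$. Since $U$ is dense, the extension is pointwise holomorphic in $\phi$. The Schwarz lemma, applied to $F_\phi(x)-F_\phi(y)-(x-y)$, gives the estimate in (3.2).

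**Volumes.** Apply Proposition 3.7 to $1_\Omega$ and to the given functions extended by zero. The charts are the restrictions of $\Psi$ to the full cells on which $1_\Omega\circ\Psi=1$. By (a) these cells are unit cubes. We translate them to $(0,1)^D$, which is compatible with slides because slides are periodic.

**Hypersurfaces.** In the last induction step, enlarge $Z$ so that it contains $\Omega$. Let $E_j$ be the set of $p$ such that $\Phi_j(p)\in\Omega$ and, if $j>0$, $\ell_{j-1}(p)>0$. Then $\Omega$ is the disjoint union of the sets $\Phi_j(E_j)$.

Add $1_{E_j}$, $g_l\circ\Phi_j$ and $\det(\partial\Phi_j^T\partial\Phi_j)$ to the functions used in dimension $D-1$, with $g_l$ again extended by zero. The charts are the maps $\Phi_j\circ\Psi'=\Psi(\cdot,j)$ on the full cells where $1_{E_j}\circ\Psi'=1$. Their Lipschitz bounds and regularity follow from (a) and (b) in dimension $D-1$. For (3.2), use the ambient slide $(\phi,0)$. The identity holds for real slides by (d), and hence for complex slides. ∎

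From now on we use a sliding atlas for all semialgebraic functions that occur in the problem. For such a function $g$, the symbol $g(F_\phi x)$ at $x=\gamma_a(s)$ means the continuation of $g\circ\gamma_a$ to $s+\phi(s)$. We take $\theta$ so small that, for real $\phi$, the map $F_\phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^D$.

## 4. QTT ranks of integral equation operators

### 4.1. From slides to low ranks

**Lemma 4.1.** *Let $\mathsf T$ be an $N\times N$ matrix. Suppose that each pair of boxes $(i,j)$ has a holomorphic function $t_{ij}(\phi)$, bounded by $M_{ij}$, which equals $\mathsf T(i',j')$ whenever $\phi$ is real and $\mathrm{id}+\phi$ translates box $i$ onto $i'$ and box $j$ onto $j'$.*

*Then for each $q\ge1$ there is a matrix $\tilde{\mathsf T}$ of QTT rank at most $C(dq)^{2m}$ with the following property. For every $(i',j')$,*

$$
|\mathsf T(i',j')-\tilde{\mathsf T}(i',j')|\le2^{-q}M_{ij}
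$$

*for some pair $(i,j)$ that is carried onto $(i',j')$ by a real slide of norm at most $\theta/2$.*

*Proof.* First consider one coordinate, with indices $0\le i,j<n=2^d$. The two intervals leave three gaps,

$$
\min(i,j),\qquad \max(|i-j|-1,0),\qquad n-1-\max(i,j).
$$

Partition the nonnegative integers into $\{0\}$ and the ranges $[(1+\theta/2)^l,(1+\theta/2)^{l+1})$. Put two pairs in the same class if $i-j$ has the same sign, counting zero as a sign, and corresponding gaps lie in the same range. The largest gap is at least $(n-2)/3$, so there are $O(d^2)$ classes.

Fix a representative $(i,j)$ of a class. For $(i',j')$ in that class, let $\mathrm{id}+\phi_k$ translate the two intervals to their new positions and be affine on the gaps. On a nonzero gap that changes from $g$ to $g'$, the slope of $\phi_k$ is $g'/g-1$. Thus $\operatorname{Lip}\phi_k\le\theta/2$, and $\phi_k$ depends affinely on $(i',j')$.

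Now fix a pair of charts and one class in each coordinate. Replace $t_{ij}$ by its Taylor polynomial of degree $q$ at $\phi=0$. By Cauchy's estimate, the error is at most $2^{-q}M_{ij}$. The result is a polynomial of degree at most $q$ in the $2m$ box coordinates.

It remains to count ranks. At any unfolding, each box coordinate is the sum of a coarse part and a fine part. The polynomial therefore has rank at most $(q+1)^{2m}$. A class has the form $\{i\in I_1,\ j\in I_2,\ i-j\in I_3\}$, where $I_1,I_2,I_3$ are intervals. The indicators of the first two conditions have rank at most $3$. The indicator of the third has rank at most $5$, since its blocks depend only on the difference of the coarse indices and are constant for all but four differences. Summing over $O(d^{2m})$ products of classes and $P^2$ pairs of charts proves the lemma. ∎

**Corollary 4.2.** *Let $K$ be as in Definition 2.1, except that $|k_l(z)|\le\beta|z|^{-\nu}$ for some $0\le\nu\le\beta$. Let $x_i$ be the images of the box centers. There is a matrix of QTT rank at most $C(\log N\,\log(1/\varepsilon))^{2m}$ with zero diagonal, whose other entries differ from $K(x_i,x_j)$ by at most $\varepsilon|x_i-x_j|^{-\nu}$.*

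*Proof.* By (3.2), for $x\ne y$ in $\Omega$ the vector $F_\phi x-F_\phi y$ lies in $\Sigma$, and its length is comparable to $|x-y|$. Apply Lemma 4.1 with $t_{ii}=0$ and $t_{ij}(\phi)=K(F_\phi x_i,F_\phi x_j)$ for $i\ne j$. ∎

The corollary covers double-layer and hypersingular kernels, since the components of the normal are semialgebraic.

### 4.2. An algebra of compressible operators

A real slide defines a unitary operator $U_\phi\sigma=J_\phi^{1/2}\,\sigma\circ F_\phi$ on $L^2(\Omega)$, where

$$
J_\phi(\gamma_a(s))=\det(I+\partial\phi(s))\,\frac{w_a(s+\phi(s))}{w_a(s)}.
$$

This factor is holomorphic in $\phi$, and $J_\phi=1+O(\|\phi\|)$ by (3.1).

**Definition 4.3.** Suppose that $T_\phi=U_\phi TU_\phi^{-1}$ extends to a bounded holomorphic operator function on $\|\phi\|<\theta$. We then set

$$
\|T\|_\theta=\sup_{\|\phi\|<\theta}\|T_\phi\|.
$$

This norm is submultiplicative. It is invariant under adjoints, because $(T^*)_\phi=(T_{\bar\phi})^*$. By Vitali's theorem, a uniform bound on it passes to weak limits of sequences. If the operators $T_\phi$ have uniformly bounded inverses, then $(T^{-1})_\phi=(T_\phi)^{-1}$.

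**Proposition 4.4.** *Let $L\ge\log(1/\varepsilon)$. Suppose that $\|T-T'\|\le\varepsilon$ and $\|T'\|_\theta\le e^{CL}$.*

- *(a) For all $d$, we have $\operatorname{rank}_{2\varepsilon}[T]_d\le C(d(d+L))^{2m}$.*
- *(b) Suppose also that $T=\lambda I+K$, with $\|K-\Pi_{d_0}K\Pi_{d_0}\|\le\varepsilon$ for some $d_0\le CL$. Then $\operatorname{rank}_{3\varepsilon}[T]_d\le CL^{4m}$ for all $d$.*

*Proof.* If a real slide translates box $i$ onto $i'$, then $U_\phi e_{i'}=e_i$. Lemma 4.1 therefore applies to $[T']_d$ with $t_{ij}(\phi)=\langle T'_\phi e_j,e_i\rangle$. Taking $q=C(d+L)$ makes the entrywise error at most $\varepsilon/N$. This proves (a), and also (b) for $d\le d_0$.

For $d>d_0$, the matrix $[T]_d$ is within $\varepsilon$ of

$$
\lambda\mathsf I+([T]_{d_0}-\lambda\mathsf I)\otimes\mathsf J^{\otimes m(d-d_0)},\qquad
\mathsf J=\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix}. \tag{4.1}
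$$

Substitute the approximation of $[T]_{d_0}$. The rank increases by at most one. ∎

### 4.3. Weakly singular kernels

For $0<\eta\le1$, let $K^\eta$ be obtained from (2.1) by replacing each $k_l$ with

$$
k_l^\eta(z)=k_l(z)\Bigl(\frac{z\cdot z}{\eta^2+z\cdot z}\Bigr)^{m+1},\qquad z\cdot z=\sum_kz_k^2. \tag{4.2}
$$

**Lemma 4.5.** *An admissible kernel satisfies*

$$
\|K\|_\theta\le C,\qquad \|K-K^\eta\|_\theta\le C\eta^{1/\beta},\qquad
\|K^\eta-\Pi_dK^\eta\Pi_d\|_F\le C\eta^{-m-1}2^{-d/4}.
$$

*In particular, $\|K-\Pi_dK\Pi_d\|\le C2^{-cd}$.*

*Proof.* The operator $K_\phi$ has kernel

$$
J_\phi(x)^{1/2}K(F_\phi x,F_\phi y)J_\phi(y)^{1/2}.
$$

By (3.2), this is holomorphic in $\phi$ and bounded by $C|x-y|^{1/\beta-m}$. Since $\operatorname{Re}(z\cdot z)\ge\frac35|z|^2$ on $\Sigma$, the bound for $K-K^\eta$ has the additional factor $\min(1,\eta^2/|x-y|^2)$. The Schur test and (3.3) give the first two estimates.

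On $\Sigma$ we have $|k_l^\eta(z)|\le C\eta^{-m-1}|z|$. By Cauchy's estimate, on the real ball of radius $2$ the function $k_l^\eta$ and its Lipschitz constant are at most $G=C\eta^{-m-1}$.

Put $h=2^{-d}$. In the parameter cubes, the kernel of $K^\eta$, including the factors $\sqrt{w_a}$, is bounded by $CG$. Consider a product of two boxes that both lie at distance at least $\sqrt h$ from the boundary of the cube. By (3.1), the kernel oscillates there by at most $CG\sqrt h$. The remaining products have total measure $O(\sqrt h)$. Replacing the kernel on each product by its mean, or by its midpoint value, therefore causes an $L^2$ error of at most $CGh^{1/4}$. This is the third estimate.

The last assertion follows by taking $\eta=h^{1/(8m+8)}$. ∎

The bound $CG2^{-d/4}$ holds for any kernel (2.1) whose factors $k_l$ are bounded by $G$ and $G$-Lipschitz on that real ball. We will use it in this generality.

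**Theorem 4.6.** *Let $A=\lambda I+K$, with $K$ admissible. On a sliding atlas,*

$$
\operatorname{rank}_\varepsilon[A]_d\le C\log^{4m}(1/\varepsilon)\qquad\text{for all }d.
$$

*Proof.* Apply Lemma 4.5 and Proposition 4.4(b) to $K$. The identity matrix has QTT rank one. ∎

## 5. QTT-compressed inverses

For several classes of equations, and a value of $L$ specified in each case, we prove

$$
\operatorname{rank}_\varepsilon[A^{-1}]_d\le CL^{4m}\ \text{ for all }d,\qquad
\operatorname{rank}_\varepsilon[A]_d^{-1}\le CL^{4m}\ \text{ for }d\ge CL. \tag{5.1}
$$

The second statement includes the invertibility of $[A]_d$.

**Lemma 5.1.** *Let $A=\lambda I+K$ with $\lambda\ne0$, and let $L\ge\log(1/\varepsilon)$. Suppose that*

$$
\|A^{-1}\|\le e^{CL},\qquad \|K-\Pi_dK\Pi_d\|\le e^{CL}2^{-cd}\ \text{ for all }d.
$$

*If some operator $X$ satisfies $\|A^{-1}-X\|\le\varepsilon/4$ and $\|X\|_\theta\le e^{CL}$, then (5.1) holds.*

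*Proof.* For $d\ge CL$, a Neumann series shows that $\lambda I+\Pi_dK\Pi_d$ is invertible, with inverse within $\varepsilon/8$ of $A^{-1}$. This inverse acts as $[A]_d^{-1}$ on the range of $\Pi_d$, and as $\lambda^{-1}$ on its orthogonal complement. Hence $K'=A^{-1}-\lambda^{-1}I$ satisfies

$$
\|K'-\Pi_dK'\Pi_d\|\le\varepsilon/4,\qquad \|[A]_d^{-1}-[A^{-1}]_d\|\le\varepsilon/8. \tag{5.2}
$$

Apply Proposition 4.4(b) with tolerance $\varepsilon/4$. ∎

### 5.1. Equations of the second kind

**Theorem 5.2.** *Let $K$ be admissible, let $A=I+K$ be invertible, and let $\kappa\ge\max(2,\|A^{-1}\|)$. On a sliding atlas, (5.1) holds with $L=\log(\kappa/\varepsilon)$.*

*Proof.* Choose a constant $0<\mu\le1$ with $\mu\|A\|_\theta^2\le1$. Put $X_0=\mu A^*$ and $E=I-X_0A$. Then

$$
0\le E\le1-\mu/\kappa^2,\qquad \|E\|_\theta\le2.
$$

We claim that, after decreasing $\theta$ by a factor independent of $\kappa$,

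$$
\sup_{j\ge0}\|E^j\|_\theta\le\kappa^C. \tag{5.3}
$$

By Lemma 4.5, $K$ is within $1/2$ of an operator of rank at most $C$. So $\|A\sigma\|\ge\|\sigma\|/2$ on a subspace of codimension at most $C$. The spectrum of $E$ above $1-\mu/4$ therefore consists of $\nu\le C$ eigenvalues $x_1,\dots,x_\nu$. Put $Y_l=\prod_{i>l}(E-x_i)$. We have

$$
\|Y_0E^j\|\le(1-\mu/4)^j,\qquad \|Y_0E^j\|_\theta\le3^\nu2^j.
$$

Let $\|\phi\|<\tau\theta$ with $\tau\le1/4$. For $|z|\le1/(2\tau)$, the slide $\operatorname{Re}\phi+z\operatorname{Im}\phi$ has norm less than $\theta$. For real $z$ it acts unitarily, so the first bound applies. In the upper half of this disc, the semicircle has harmonic measure $\omega\le3\tau$ at $z=\mathrm i$. The two-constants theorem gives

$$
\|(Y_0E^j)_\phi\|\le(3^\nu2^j)^\omega(1-\mu/4)^{j(1-\omega)}.
$$

This is at most $3^\nu$ if $\tau$ is small in terms of $\mu$. Replace $\theta$ by $\tau\theta$.

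We now remove the factors one at a time. The identity $Y_lE^{j+1}=x_lY_lE^j+Y_{l-1}E^j$ implies

$$
\sup_j\|Y_lE^j\|_\theta\le3^\nu+\frac{\kappa^2}{\mu}\sup_j\|Y_{l-1}E^j\|_\theta .
$$

Since $Y_\nu=I$, this proves (5.3).

Finally, consider

$$
X_k=\sum_{j<2^k}E^jX_0=(I-E^{2^k})A^{-1}. \tag{5.4}
$$

For some $k=O(L)$ this operator is within $\varepsilon/4$ of $A^{-1}$, and $\|X_k\|_\theta\le e^{CL}$ by (5.3). Lemma 5.1 applies. ∎

### 5.2. Single-layer and Green's operators

The next operators may have unboundedly many small singular values, so we use coercivity instead. The change of variables $F_\phi$ transforms the Dirichlet form by the matrix

$$
\mathbb A_\phi=\det(\partial F_\phi)\,(\partial F_\phi)^{-1}(\partial F_\phi)^{-T}=I+O(\|\phi\|).
$$

This matrix is holomorphic in $\phi$ with values in $L^\infty$, because $\partial F_\phi$ is bounded and weak-* holomorphic.

**Theorem 5.3.** *Let $D=3$ and $m=2$, and let $V$ be the operator on $\Omega$ with kernel $1/(4\pi|x-y|)$. For $0<\alpha\le1/2$, on a sliding atlas, $A=\alpha I+V$ satisfies (5.1) with $L=\log(1/(\alpha\varepsilon))$.*

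*Proof.* Equip $\dot H^1(\mathbb R^3)$ with the norm $\|\nabla u\|_{L^2}$. The single-layer potential of $\sigma$ has energy $\langle V\sigma,\sigma\rangle$, and $\|V\|\le C$. By duality, the trace $\operatorname{tr}:\dot H^1\to L^2(\Omega)$ has norm at most $C$, and $V=\operatorname{tr}\operatorname{tr}^*$.

For later use we allow a conductivity. Let $a$ be a bounded measurable function on $\mathbb R^3$ with $\inf a>0$ and with $a\circ F_\phi=a$ for real slides. Define $\tilde V_{a,\phi}\sigma=\operatorname{tr}u$, where

$$
\int_{\mathbb R^3}a\,\mathbb A_\phi\nabla u\cdot\nabla\bar v=\int_\Omega\sigma\bar v\qquad\text{for all }v\in\dot H^1.
$$

Write $V_a=\tilde V_{a,0}$, so that $V_1=V$. For real slides, a change of variables gives

$$
(V_a)_\phi=J_\phi^{1/2}\tilde V_{a,\phi}J_\phi^{1/2}.
$$

Here the trace commutes with composition by $F_\phi$, since it does so on compactly supported Lipschitz functions. By the Lax–Milgram lemma the right side is defined and holomorphic for complex slides, and

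$$
\|V_a\|_\theta\le C/\inf a. \tag{5.5}
$$

Taking $v=u$ shows that the numerical range of $\tilde V_{1,\phi}$ lies in the sector $|\arg z|\le C\theta$. Also,

$$
\zeta+V_\phi=J_\phi^{1/2}\bigl(\zeta J_\phi^{-1}+\tilde V_{1,\phi}\bigr)J_\phi^{1/2}.
$$

If $|\arg\zeta|\le3\pi/4$, the quadratic form of the middle factor has modulus at least $c|\zeta|\,\|\sigma\|^2$. Therefore

$$
\|(\zeta+V)^{-1}\|_\theta\le C/|\zeta|\qquad(\zeta\ne0,\ |\arg\zeta|\le3\pi/4). \tag{5.6}
$$

Apply Lemmas 4.5 and 5.1 with $X=A^{-1}$. ∎

**Remark.** The identity $V=\operatorname{tr}\operatorname{tr}^*$ and the spectral theorem give

$$
\|\alpha(\alpha+V)^{-1}\operatorname{tr}\|\le\tfrac12\sqrt\alpha. \tag{5.7}
$$

If $f=\operatorname{tr}\tilde f$, the density $\sigma=(\alpha+V)^{-1}f$ therefore has Dirichlet residual $\|V\sigma-f\|\le\frac12\sqrt\alpha\,\|\nabla\tilde f\|_{L^2}$. With $\alpha=\varepsilon^2$, the ranks of this solution operator are $O(\log^8(1/\varepsilon))$. The surface may be open, self-intersecting or cuspidal.

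**Theorem 5.4.** *Let $\Omega$ be open in $\mathbb R^D$, and let $a:\Omega\to[\alpha,1]$ be semialgebraic of complexity at most $\beta$, with $\alpha>0$. Let $\mathcal G$ map $f\in L^2(\Omega)$ to the solution $u\in H_0^1(\Omega)$ of $-\operatorname{div}(a\nabla u)=f$. On a sliding atlas for $a$ and $\operatorname{dist}(\cdot,\partial\Omega)$,*

$$
\operatorname{rank}_\varepsilon[\mathcal G]_d\le C\log^{4D}(1/(\alpha\varepsilon))\qquad\text{for all }d.
$$

*Proof.* For a real slide, $F_\phi$ maps each chart image onto itself, and hence $\overline\Omega$ onto itself. By (3.1) and continuity, it changes the distance to $\partial\Omega$ by a factor between $1/2$ and $2$ there. So it preserves $\Omega$, and composition with it preserves $H_0^1(\Omega)$.

Thus $\mathcal G_\phi=J_\phi^{1/2}\tilde{\mathcal G}_\phi J_\phi^{1/2}$, where $\tilde{\mathcal G}_\phi$ is the solution operator for the coefficient

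$$
a(F_\phi x)\mathbb A_\phi(x)=a(x)\bigl(I+O(\|\phi\|)\bigr).
$$

The Lax–Milgram lemma and the Poincaré inequality in the unit ball give $\|\mathcal G\|_\theta\le C/\alpha$.

Let $S_\eta$ extend a function by zero, mollify it at scale $\eta$, and restrict it to $\Omega$. Then $\|\mathcal G-S_\eta\mathcal G\|\le C\eta/\alpha$. The observation after Lemma 4.5 gives $\|(I-\Pi_d)S_\eta\|\le C\eta^{-D-1}2^{-d/4}$. Since $\mathcal G$ is self-adjoint, a suitable choice of $\eta$ yields $\|\mathcal G-\Pi_d\mathcal G\Pi_d\|\le C\alpha^{-1}2^{-cd}$. Apply Proposition 4.4(b). ∎

### 5.3. The double-layer equation

Let $D=3$ and $m=2$. Let $n(y)$ be a unit normal, defined almost everywhere on $\Omega$ and semialgebraic of bounded complexity. The formulation used in [7] has the form

$$
A=\tfrac12I+W+R,\qquad
W\sigma(x)=\int_\Omega\frac{(x-y)\cdot n(y)}{4\pi|x-y|^3}\,\sigma(y)\,d\Omega_y,
$$

where $R$ is a correction of finite rank. We take $R$ to have kernel $\sum_{l\le\beta}u_l(x)v_l(y)$, with $u_l,v_l$ semialgebraic of complexity at most $\beta$.

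**Theorem 5.5.** *Use a sliding atlas for $n$, $u_l$ and $v_l$.*

- *(a) On every semialgebraic surface $\Omega$, we have $\|W\|_\theta\le C$. If $|u_l|,|v_l|\le\beta$ and $\|A^{-1}\|\le\beta$, then $[A]_d$ and $[A^{-1}]_d$ have $\operatorname{rank}_\varepsilon\le C\log^8(N/\varepsilon)$.*
- *(b) Let $\Omega$ be the $C^2$ boundary of a bounded open set, possibly disconnected, with outward normal $n$. Let $0<\delta\le1$, and suppose that $|u_l|,|v_l|\le1/\delta$ and*

$$
|(x-y)\cdot n(y)|\le|x-y|^2/\delta\qquad(x,y\in\Omega). \tag{5.8}
$$

*If $A$ is invertible and $\kappa\ge\max(2,\|A^{-1}\|)$, then $\operatorname{rank}_\varepsilon[A]_d\le CL^8$ for all $d$, and (5.1) holds, with $L=\log(\kappa/(\delta\varepsilon))$.*

Condition (5.8) says that a ball of diameter $\delta$ can roll along either side of the surface. It allows gaps of width $\delta$.

*Proof.* Let $k(z)=z/(4\pi(z\cdot z)^{3/2})$, and define $k^\eta$ and $W^\eta$ by (4.2).

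**(a)** We use David's theorem [9, Part III] in the following form. Consider a union of boundedly many two-dimensional $C$-Lipschitz graphs in $\mathbb R^9$, and a fixed kernel that is smooth away from zero, odd, and homogeneous of degree $-2$. Then the truncated singular integrals have $L^2$ norm at most $C$.

By Theorem 3.4 and (3.2), the image of $\Omega$ under

$$
x\mapsto\bigl(x,\ \operatorname{Re}F_\phi x-x,\ \operatorname{Im}F_\phi x\bigr)
$$

lies in such a union, with comparable surface measure. Apply the theorem to the kernel

$$
k(x+u+\mathrm iv)\,\psi\bigl((|u|^2+|v|^2)/|x|^2\bigr),
$$

where $\psi$ is a smooth cutoff with small support that equals $1$ near zero. The sharply truncated kernel differs from $k^\eta(F_\phi x-F_\phi y)$ by at most $C\eta/(\eta+|x-y|)^3$, which passes the Schur test. The factors $J_\phi^{1/2}$ and $n(F_\phi y)$ are bounded. Thus $\|W^\eta\|_\theta\le C$, uniformly in $\eta$.

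Near almost every point, $\Omega$ is an analytic surface. Hence $W^\eta\sigma\to W\sigma$ almost everywhere for bounded $\sigma$. It follows that $W$ extends to $L^2$, that $W^\eta\to W$ weakly, and that $\|W\|_\theta\le C$.

Under the remaining hypotheses, $\|A\|_\theta\le C$, so $\|A_\phi-A\|\le C\|\phi\|$. After decreasing $\theta$, a Neumann series gives $\|A^{-1}\|_\theta\le2\beta$. Apply Proposition 4.4(a).

**(b)** By (5.8) and the Schur test, $\|W-W^\eta\|\le C\eta/\delta$. For real $z$ we have $|\nabla k^\eta(z)|\le C(\eta+|z|)^{-3}$. As in Lemma 4.5, this gives

$$
\|(W+R)-\Pi_d(W+R)\Pi_d\|\le C\delta^{-2}2^{-cd}. \tag{5.9}
$$

Since $\|R\|_\theta\le C\delta^{-2}$, Proposition 4.4(b) gives the bound for $[A]_d$.

For the inverse, put $\alpha=\varepsilon/(16\kappa^2)$, $\lambda=\frac12+\alpha$ and $B=\lambda I+W$. Then $B+R=A+\alpha I$ is invertible, and its inverse is within $\varepsilon/8$ of $A^{-1}$.

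Let $a=1+\alpha$ inside the bodies and $a=\alpha$ outside. For a real slide and $x\notin\Omega$, the path $t\mapsto F_{t\phi}(x)$, $0\le t\le1$, does not meet $\Omega$. Thus $a\circ F_\phi=a$, and (5.5) applies. The single-layer potential $u$ of $\sigma$ has interior normal derivative $(\frac12+W^*)\sigma$. Green's formula gives the classical identity (see [17])

$$
\int_{\mathbb R^3}a\nabla u\cdot\nabla\bar v=\int_\Omega(B^*\sigma)\bar v.
$$

Hence $V_aB^*=V$, and taking adjoints gives $BV_a=V$.

For $t=\eta^5$, define

$$
X_\eta=\lambda^{-1}\bigl(I-V_a(t+V)^{-1}W^\eta\bigr).
$$

By (5.5), (5.6) and the proof of (a), $\|X_\eta\|_\theta\le C\alpha^{-1}\eta^{-5}$. Moreover,

$$
BX_\eta-I=\lambda^{-1}\bigl(W-W^\eta+t(t+V)^{-1}W^\eta\bigr).
$$

Since $\|\nabla k^\eta\|_{L^2(\mathbb R^3)}\le C\eta^{-3/2}$, the function $W^\eta\sigma$ is the trace of a function of $\dot H^1$ norm at most $C\eta^{-3/2}\|\sigma\|$. Estimate (5.7), with $t$ in place of $\alpha$, now gives $\|BX_\eta-I\|\le C\eta/\delta$.

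Taking $\eta=c\delta$ shows that $B$ is surjective. Since $W$ is compact, $B$ is invertible, and $\|B^{-1}\|\le C\alpha^{-1}\delta^{-5}$. For every $\eta$ we then obtain

$$
\|B^{-1}-X_\eta\|\le C\alpha^{-1}\delta^{-6}\eta.
$$

Finally, the resolvent identity gives

$$
(B+R)^{-1}=B^{-1}-B^{-1}R'B^{-1},\qquad R'=R-R(B+R)^{-1}R.
$$

The kernel of $R'$ is a linear combination of the functions $u_l(x)v_{l'}(y)$, with coefficients of size at most $C\kappa\delta^{-2}$. So $\|R'\|_\theta\le C\kappa\delta^{-4}$. With $\eta=e^{-CL}$, the operator $X=X_\eta-X_\eta R'X_\eta$ satisfies the hypotheses of Lemma 5.1. ∎

### 5.4. QTT matrix inversion

We count operations in exact arithmetic, and assign the usual cubic cost to a singular value decomposition. We assume that the Taylor coefficients at real points of $\gamma_a$, $\sqrt{w_a}$, $b_l\circ\gamma_a$, $c_l\circ\gamma_a$ and $k_l$ are available at unit cost.

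**Theorem 5.6.** *Let $A$ and $L$ be as in Theorem 5.2, with $\kappa$ given, or as in Theorem 5.3. For every $d$, a QTT matrix $\mathsf X$ with $\|\mathsf X-[A^{-1}]_d\|\le\varepsilon$ can be computed in $C(\log N+L^C)$ operations.*

*Proof.* It suffices to achieve error $C\varepsilon$. We write $G$ for quantities bounded by $e^{CL}$.

**Exact iterates.** In both cases there is an $X_0$ for which $E=I-X_0A$ satisfies

$$
\sup_j\|E^j\|_\theta\le G,\qquad \|E\|\le1-1/G. \tag{5.10}
$$

For Theorem 5.2 this was shown with $X_0=\mu A^*$. For $A=\alpha I+V$, take $X_0=\mu I$, with a constant $\mu\le1$ such that $\mu\|A\|_\theta\le1/2$. By (5.6), the boundary of the sector $\{|\arg z|\le\pi/3,\ |z|\le1/\mu\}$ encloses the spectrum of every $A_\phi$. On this contour $|1-\mu z|\le1$ and $\|(z-A_\phi)^{-1}\|\le C/\alpha$. Cauchy's formula gives the first bound in (5.10), and $V\ge0$ gives the second.

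The operators (5.4) satisfy $X_{k+1}=2X_k-X_kAX_k$, and they reach accuracy $\varepsilon$ after $k_*=O(L)$ steps. A perturbation of $E$ of size $\zeta$ in $\|\cdot\|_\theta$ changes $E^j$ by at most $G((1+G\zeta)^j-1)$. By Lemma 4.5, replacing the kernel by $K^\eta$ with $\eta=e^{-CL}$ therefore changes each $X_k$, $k\le k_*$, by at most $\varepsilon$ in that norm. We now use $A$, $E$ and $X_k$ for the regularized operators.

**Assembly.** Work at level $d_1=\lceil C_1L^2\rceil$, with $C_1$ chosen below, and put $\tau=2^{-d_1/4}$. Apply Lemma 4.1, with $q=d_1$, to the midpoint approximation of $[K^\eta]_{d_1}$, and add $\lambda\mathsf I$. By the proof of Lemma 4.5, the resulting matrix $\mathsf A$ satisfies

$$
\|\mathsf A-[A]_{d_1}\|_F\le G\tau.
$$

It is an explicit sum of Taylor polynomials multiplied by indicators of intervals and bands. Its QTT form is therefore assembled in $d_1^{\,C}$ operations.

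**Truncated iteration.** By Lemma 4.1, each $[X_k]_{d_1}$ is within $\tau$, in the Frobenius norm, of a matrix of QTT rank $r=Cd_1^{4m}$. Starting from $\mathsf X_0=\mu\mathsf A^*$ or $\mathsf X_0=\mu\mathsf I$, respectively, compute

$$
\mathsf X_{k+1}=\operatorname{round}_r(2\mathsf X_k-\mathsf X_k\mathsf A\mathsf X_k).
$$

By Lemma 4.5, the commutator of $\Pi_{d_1}$ with $A$ has Frobenius norm at most $G\tau$. The Leibniz rule and (5.4) give the same bound for its commutator with $X_k$. Hence the matrices $[X_k]_{d_1}$ satisfy the untruncated recursion up to a Frobenius error $G\tau$.

Let $\epsilon_k=\|\mathsf X_k-[X_k]_{d_1}\|_F$. Then $\epsilon_0\le G\tau$. As long as $\epsilon_k\le1$, the quasi-optimality of rounding gives

$$
\epsilon_{k+1}\le G\sqrt{d_1}\,(\epsilon_k+\tau).
$$

If $C_1$ is large enough, it follows that $\epsilon_k\le(2G\sqrt{d_1})^{k_*+1}\tau\le\varepsilon$ for all $k\le k_*$. The cost so far is polynomial in $L$.

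**Change of level.** If $d<d_1$, contract the finest row and column digits with the vector $(1,1)/\sqrt2$. If $d>d_1$, use (4.1) with $\lambda^{-1}$ in place of $\lambda$, as justified by (5.2). This appends $O(d)$ cores of rank at most two. ∎

## 6. Two nearly touching plates

We now show that no bound like Theorem 5.5 holds for arbitrary analytic charts. Let $n\ge2$ be a power of two, and put $\varrho=1-1/(2n)$ and $\delta=\varrho/(2n^2)$. Consider the two plates

$$
\gamma_1(s)=(s,0),\qquad \gamma_2(s)=(\varrho s,\delta),\qquad s\in(0,1)^2,
$$

with a constant normal on each. They can be scaled into the unit ball without changing the matrices of $W$.

**Theorem 6.1.** *There are absolute constants $\varepsilon_0,c>0$ such that, for these affine charts and all sufficiently large $d$,*

$$
\operatorname{rank}_{\varepsilon_0}[W]_d\ge c/\delta.
$$

*On a sliding atlas of the same plates, $\operatorname{rank}_\varepsilon[W]_d\le C\log^8(1/(\delta\varepsilon))$ for all $d$.*

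*Proof.* The plates satisfy (5.8), which is all that was used for (5.9). The upper bound follows from Theorem 5.5(a) and Proposition 4.4(b).

For the lower bound, divide each parameter square into $n^2$ squares indexed by $I\in\{0,\dots,n-1\}^2$. Let $W_I$ be the block of $W$ from square $I$ of the second plate to square $I$ of the first. In local coordinates it acts on $L^2((0,1)^2)$. Its kernel is, up to sign, half the Poisson kernel, so $\|W_I\|\le1/2$.

Let $f$ be the normalized indicator of $(\varrho,1)^2$. In source square $I$, its support is a physical square of side $\delta$. The square directly below it has local coordinates

$$
(\varrho^2,\varrho)^2-I/(2n).
$$

These sets are disjoint subsets of $(0,1)^2$, so their normalized indicators $g_I$ are orthonormal. Points of the two facing squares are at distance at most $\sqrt3\,\delta$. Therefore

$$
|\langle W_If,g_I\rangle|\ge\frac1{12\sqrt3\,\pi}=:3\varepsilon_0.
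$$

Take $d$ so large that $f$ is constant on the grid boxes and each $g_I$ is within $\varepsilon_0$ of its grid projection. Let $\tilde W_I$ be the corresponding blocks of an $\varepsilon_0$-approximation of $[W]_d$ with QTT rank $r$. These blocks, vectorized, are rows of one unfolding matrix. Hence the vectors $\tilde W_If$ span a space of dimension at most $r$.

We have $\|\tilde W_If\|\le1$ and $|\langle\tilde W_If,g_I\rangle|\ge\varepsilon_0$. The projection of each $g_I$ onto that space thus has norm at least $\varepsilon_0$. Bessel's inequality gives $r\ge\varepsilon_0^2n^2\ge c/\delta$. ∎

## 7. Conclusions

The three properties suggested by the experiments of [7] hold for semialgebraic geometries of bounded complexity, in the forms proved above, once the charts are chosen jointly. Weakly singular operators have QTT ranks independent of $N$. Their second-kind inverses have ranks polylogarithmic in the norm of the inverse and the accuracy. For the double-layer equation on smooth bodies, the gap width also enters only through its logarithm.

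Two questions remain important for computation. One is how to construct sliding atlases with few charts from a given geometric model. The other is how the ranks must grow with the number of bodies.

## Appendix A. Two algebraic lemmas

**Proof of Lemma 3.5.** The graph of $g$ has empty interior. It therefore lies in the zero set of the product of the nonzero polynomials that describe it. Take the squarefree part of this product, as a polynomial in $(x,w)$, and remove the factor $w$ if it occurs. We obtain

$$
S(x,w)=\sum_{i=0}^ea_i(x)w^i,\qquad g(x)\,S(x,g(x))=0.
$$

The polynomials $a_0$ and $a_e$ are nonzero. If $e\ge1$, so is the discriminant of $S$ in $w$. Our list consists of the nonzero $a_i$, this discriminant, and a nonzero polynomial that vanishes at the discontinuities of $g$. All have bounded degree.

By (3.1), after decreasing $\theta$ we have $|Q(\Psi(z))/Q(\Psi(s))-1|\le1/2$ on $\Delta(s)$ for each listed $Q$. The roots of $wS(\Psi(z),w)$ are then simple, so they are holomorphic functions on this polydisc. The continuous function $g\circ\Psi$ agrees with one root $w(z)$ on the real part of the polydisc.

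If this root is identically zero, there is nothing to prove. Otherwise it has no zeros, and $e\ge1$. At each $z$, the two largest terms $|a_i(\Psi(z))w(z)^i|$ differ by a factor of at most $e$. Hence $\log|w(z)|$ lies within $\log(4e)$ of one of the numbers

$$
\frac1{j-i}\log\left|\frac{a_i(\Psi(s))}{a_j(\Psi(s))}\right|,\qquad i<j,\quad a_i,a_j\not\equiv0.
$$

There are boundedly many such numbers, and the polydisc is connected. The oscillation of $\log|w|$ is therefore at most $C$. ∎

**Proof of Lemma 3.6.** Let $e=\deg Q$. Fix a finite set of real unit vectors $\omega$, depending only on $D$ and $e$, on which no nonzero homogeneous polynomial of degree at most $e$ vanishes identically. Let $Z$ be the union of $\{0\}$ and the sets

$$
Z_\omega=\{x\in\mathbb R^D:\ Q(x+\mathrm it\omega)=0\text{ for some }t\in\mathbb R\}.
$$

These sets have bounded complexity. A real line parallel to $\omega$ on which $Q$ is not identically zero meets $Z_\omega$ in at most $e$ points. Thus $Z$ has measure zero.

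Let $R=\operatorname{dist}(x,Z)>0$. If $Q(x+\zeta\omega)=0$, then $x+(\operatorname{Re}\zeta)\omega\in Z$, so $|\zeta|\ge R$. In particular $Q(x)\ne0$. Write $Q(x+z)=\sum_kQ_k(z)$, with $Q_k$ homogeneous of degree $k$. Factoring $Q(x+\zeta\omega)$ as a polynomial in $\zeta$ gives

$$
|Q_k(\omega)|\le\binom ekR^{-k}|Q(x)|.
$$

By equivalence of norms, $|Q_k(z)|\le C(|z|/R)^k|Q(x)|$ for all $z\in\mathbb C^D$. For $|z|<cR$, the terms with $k\ge1$ sum to less than $|Q(x)|$ in modulus. ∎

## References

[1] J. Aguilar, J.-M. Combes, A class of analytic perturbations for one-body Schrödinger Hamiltonians, *Comm. Math. Phys.* 22 (1971).

[2] M. Bachmayr, V. Kazeev, Stability of low-rank tensor representations and structured multilevel preconditioning for elliptic PDEs, *Found. Comput. Math.* 20 (2020).

[3] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, *Numer. Math.* 95 (2003).

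[4] G. Binyamini, D. Novikov, Complex cellular structures, *Ann. of Math.* 190 (2019).

[5] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] J. E. Castrillón-Candás, F. Nobile, R. F. Tempone, Analytic regularity and collocation approximation for elliptic PDEs with random domain deformations, *Comput. Math. Appl.* 71 (2016).

[7] E. Corona, A. Rahimian, D. Zorin, A Tensor-Train accelerated solver for integral equations in complex geometries, *J. Comput. Phys.* 334 (2017); arXiv:1511.06029.

[8] M. Costabel, M. Dauge, S. Nicaise, Analytic regularity for linear elliptic systems in polygons and polyhedra, *Math. Models Methods Appl. Sci.* 22 (2012).

[9] G. David, *Wavelets and Singular Integrals on Curves and Surfaces*, Lecture Notes in Math. 1465, Springer, 1991.

[10] J. Dölz, F. Henríquez, Parametric shape holomorphy of boundary integral operators with applications, *SIAM J. Math. Anal.* 56 (2024).

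[11] M. Faustmann, J. M. Melenk, D. Praetorius, Existence of $\mathcal H$-matrix approximants to the inverses of BEM matrices: the simple-layer operator, *Math. Comp.* 85 (2016).

[12] L. Grasedyck, Polynomial approximation in hierarchical Tucker format by vector-tensorization, preprint, RWTH Aachen, 2010.

[13] W. Hackbusch, B. N. Khoromskij, E. E. Tyrtyshnikov, Approximate iterations for structured matrices, *Numer. Math.* 109 (2008).

[14] W. Hunziker, Distortion analyticity and molecular resonance curves, *Ann. Inst. H. Poincaré Phys. Théor.* 45 (1986).

[15] V. Kazeev, B. N. Khoromskij, Low-rank explicit QTT representation of the Laplace operator and its inverse, *SIAM J. Matrix Anal. Appl.* 33 (2012).

[16] V. Kazeev, Ch. Schwab, Quantized tensor-structured finite elements for second-order elliptic PDEs in two dimensions, *Numer. Math.* 138 (2018).

[17] D. Khavinson, M. Putinar, H. S. Shapiro, Poincaré's variational problem in potential theory, *Arch. Ration. Mech. Anal.* 185 (2007).

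[18] B. N. Khoromskij, $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling, *Constr. Approx.* 34 (2011).

[19] C. Marcati, M. Rakhuba, Ch. Schwab, Tensor rank bounds for point singularities in $\mathbb R^3$, *Adv. Comput. Math.* 48 (2022).

[20] I. V. Oseledets, Tensor-train decomposition, *SIAM J. Sci. Comput.* 33 (2011).

[21] A. Parusiński, Lipschitz stratification of subanalytic sets, *Ann. Sci. École Norm. Sup.* 27 (1994).

[22] E. E. Tyrtyshnikov, Tensor ranks for the inversion of tensor-product binomials, *J. Comput. Appl. Math.* 234 (2010).

[23] G. Valette, Lipschitz triangulations, *Illinois J. Math.* 49 (2005), 953–979.

[24] G. Valette, Regular vectors and bi-Lipschitz trivial stratifications in o-minimal structures, in *Handbook of Geometry and Topology of Singularities IV*, Springer, 2023; arXiv:2110.05759.

[25] L. Vysotsky, M. Rakhuba, Tensor rank bounds and explicit QTT representations for the inverses of circulant matrices, *Numer. Linear Algebra Appl.* 30 (2023).
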